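\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip, amsmath, amssymb, amsthm, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hub}{hub}

\title{One Step-Size Schedule for Small Last-Iterate Gradients of SGD\\
on Convex and Smooth Problems, With or Without Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Stochastic Gradient Descent (SGD) on convex $L$-smooth losses whose gradients have a finite variance $\sigma_*^2$ at a minimizer.
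We prove that one explicit step-size schedule, depending only on $L$ and on the horizon $T$, gives
\[
\E\|\nabla f(x_T)\|^2=O\left(\Big(\frac{\sigma_*^2}{T}+\frac{L^2D^2}{T^2}\Big)\ln^2T\right),
\]
where $D$ is the initial distance to that minimizer.
The last iterate of unmodified SGD is therefore nearly optimal for making the gradient small, and it adapts to interpolation ($\sigma_*=0$) without knowing $\sigma_*$ or $D$.
For $\sigma_*\le LDT^{1/4}$, no deterministic nonnegative schedule has a better dimension-free worst case, up to a constant factor, even if it is tuned to $\sigma_*$ and $D$.
In function values, the same schedule gives $O(1/T)$ under interpolation, and $O(\ln T/\sqrt T)$ in probability on each problem with bounded sublevel sets.
We also show that no deterministic nonnegative schedule attains these two rates with constants depending only on $L$, $D$ and $\sigma_*$.
\end{abstract}

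\section{Introduction}

This paper is about the problem
\[
\min_{x\in\mathcal H}\ f(x)=\E_{i\sim\mathcal D}[f_i(x)],
\]
in which every loss $f_i$ is convex and $L$-smooth, and about the iteration
\begin{equation}\label{SGD}\tag{SGD}
x_{t+1}=x_t-\gamma_t\nabla f_{i_t}(x_t),\qquad t=0,\dots,T-1,
\end{equation}
with independent samples $i_t\sim\mathcal D$.
By a \emph{schedule} we mean a deterministic sequence $\gamma=(\gamma_t)_{t<T}$ of nonnegative step-sizes.
We write $D$ for the distance from $x_0$ to a minimizer and $\sigma_*^2$ for the variance of $\nabla f_i$ at that minimizer.
The case $\sigma_*=0$ is called \emph{interpolation}.

\paragraph{Last-iterate function values.}
\citet{garrigos2025} and \citet{attia2025} showed that $\E[f(x_T)-\inf f]$ can be bounded in terms of $L$, $D$ and $\sigma_*$ alone, with no uniform bound on the variance.
Their estimates contain a logarithm and, for large constant step-sizes, an extra power of $T$.
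\citet{schliserman2026} removed the power, and \citet{vaidyan2026} removed the logarithm with a decreasing schedule.
Under a uniform variance bound, \citet{grimmer2026} computed the exact worst case of every schedule with short steps.

\paragraph{Adaptivity to interpolation.}
To turn such bounds into the best rate, one has to know which regime one is in.
The rate $1/T$ under interpolation calls for step-sizes of order $1/L$, while the rate $1/\sqrt T$ in the presence of noise calls for step-sizes of order $1/\sqrt T$.
\citet{garrigos2025} raise the problem of obtaining both rates, up to a logarithm, without access to $\sigma_*$.
One remedy is to compute the step-sizes from the observed samples \citep{jiang2023}.
Another is to assume more structure: exponentially decreasing schedules adapt to the noise under the Polyak--\L ojasiewicz inequality or strong convexity \citep{li2021,vaswani2022}, and they are nearly optimal for least squares \citep{ge2019}.
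We ask what a single schedule can do on general convex and smooth problems.

\paragraph{Small gradients.}
The answer goes through the gradient norm, a criterion for which SGD has been thought to be poorly suited.
To reach $\|\nabla f(x)\|\le\varepsilon$ under bounded variance, the argument through function values needs $O(\varepsilon^{-4})$ samples.
\citet{allenzhu2018} lowered this to $O(\varepsilon^{-8/3})$ and $O(\varepsilon^{-5/2})$ with simple variants of SGD.
He then reached $\tilde O(\varepsilon^{-2})$ by \emph{recursive regularization}, which keeps adding quadratic terms to the objective.
\citet{foster2019} refined this method, proved it nearly optimal, and remarked that SGD itself appears to be far from optimal.
Recent last-iterate results treat SGD as a stochastic fixed-point iteration \citep{cortild2026,tamizholi2026}.
With noise and polynomial step-sizes, the best rate of \citet{tamizholi2026} is $\E\|\nabla f(x_T)\|^2=\tilde O(T^{-1/2})$.

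\paragraph{One schedule for all noise levels.}
We show that SGD needs no modification. Consider
\begin{equation}\label{eq:schedule}
\gamma_t=\frac{1}{16L}\cdot\frac{\ln\left(1+T^{1-2t/T}\right)}{\ln T}.
\end{equation}
This schedule decreases almost linearly during the first half of the run, and almost geometrically during the second half.
We prove that it guarantees
\begin{equation}\label{eq:intro}
\E\|\nabla f(x_T)\|^2=O\left(\Big(\frac{\sigma_*^2}{T}+\frac{L^2D^2}{T^2}\Big)\ln^2T\right).
\end{equation}
When $\sigma_*\le LDT^{1/4}$, we also prove that both terms, logarithms included, are unavoidable in the dimension-free worst case for every schedule.
In that range, knowing $\sigma_*$ and $D$ is worth at most a constant factor.
Constant step-sizes, by contrast, cannot beat $L^2D^2/T$, so decreasing the step-size is necessary for \eqref{eq:intro} even under interpolation.

We then deduce that \eqref{eq:schedule} adapts to interpolation in function values on each problem with bounded sublevel sets, with a guarantee in probability in the noisy case.
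The constants depend on the size of these sets, and we show that they cannot depend on $L$, $D$ and $\sigma_*$ only.

\paragraph{Note on the techniques.}
The proof of \eqref{eq:intro} applies one deterministic estimate on each of $O(\ln T)$ time scales.
This estimate, Lemma~\ref{lem:smoothing}, is a version for gradient descent of the regularizing effect of convex gradient flows \citep{brezis1973}, in the squared form found in \citet[Chapter~4]{ambrosio2008}.
Geometric scales are also the principle behind recursive regularization.
Comparing SGD with a restarted noiseless trajectory is done in \citet{cortild2026} and \citet{tamizholi2026}.
To control the variance, we combine the moving comparison point of \citet{zamani2023} with a variance transfer inequality, as \citet{garrigos2025} do, and we phrase the argument with Moreau envelopes, as \citet{grimmer2026} do.
Our lower bound starts from the sums of Huber functions of the latter paper.
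The new points there are to use identically distributed samples, and to produce the same noise inside an interpolating problem.

\section{Problem setting and main assumptions}

Throughout, $\mathcal H$ is a separable real Hilbert space and $x_0\in\mathcal H$ is deterministic.

\begin{assumption}[Convex and smooth losses]\label{ass:1}
Each $f_i\colon\mathcal H\to\R$ is convex and has an $L$-Lipschitz gradient, with $L>0$.
For each $x$, the maps $i\mapsto f_i(x)$ and $i\mapsto\nabla f_i(x)$ are $\mathcal D$-integrable.
\end{assumption}

The function $f$ is then convex and $L$-smooth, and $\nabla f=\E[\nabla f_i]$.

\begin{assumption}[Finite variance at a solution]\label{ass:2}
There is a point $x_*\in S\coloneqq\argmin f$ such that $\sigma_*^2\coloneqq\E\|\nabla f_i(x_*)\|^2<\infty$. We set $D\coloneqq\|x_0-x_*\|$.
\end{assumption}

Our bounds depend on a schedule through the quantities
\[
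\Gamma_t\coloneqq\frac1L+\sum_{s=t}^{T-1}\gamma_s,\qquad
\rho_t\coloneqq\frac{\gamma_t}{\Gamma_{t+1}},\qquad
\Phi\coloneqq\exp\Big(2L\sum_{t=0}^{T-1}\gamma_t\rho_t\Big).
\]
Up to the offset $1/L$, the number $\Gamma_t$ is the total step length remaining at time $t$, and $\rho_t$ compares the current step with what remains after it.
Note that $\Gamma_t=(1+\rho_t)\Gamma_{t+1}$ and $\rho_t\le\gamma_tL$.

To state lower bounds, we let $W(\gamma;D,\sigma)$ be the supremum of $\E\|\nabla f(x_T)\|^2$ over all problems, in any dimension, that satisfy both assumptions with $\|x_0-x_*\|\le D$ and $\sigma_*\le\sigma$.
The letters $c$, $C$, $C'$ denote positive numerical constants, which we have not tried to optimize.

\section{Main results}

We begin with a bound for arbitrary schedules with short steps.

\begin{theorem}[Generic schedule]\label{thm:generic}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold and that $0\le\gamma_t\le\frac1{8L}$ for all $t$. Then \eqref{SGD} satisfies
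\begin{align}
\E\|\nabla f(x_T)\|^2&\le\frac{8D^2}{\Gamma_0^2}
+84\,\Phi\,\Big(\sigma_*^2+\frac{LD^2}{\Gamma_0}\Big)\Big(5+\sum_{t<T}\rho_t\Big)\max_{t<T}\rho_t,\label{eq:generic-grad}\\
\E[f(x_T)-\inf f]&\le\Phi\,\frac{D^2}{\Gamma_0}+(\Phi-1)\frac{\sigma_*^2}{L}.\label{eq:generic-value}
\end{align}
\end{theorem}

For a constant step-size $\gamma$ one has $\Phi\le(eT)^{2\gamma L}$, and \eqref{eq:generic-value} takes the form of the bound of \citet{garrigos2025}.
The new estimate is \eqref{eq:generic-grad}.
As long as $\Phi$ stays bounded, the noise enters it only through the ratios $\rho_t$.
Large early steps are therefore harmless, provided that each step is small compared with the sum of those that follow it.
The schedule \eqref{eq:schedule} is designed accordingly, as the next lemma (proved in the appendix) shows.

\begin{lemma}[Properties of the schedule]\label{lem:schedule}
For $T\ge32$, the schedule \eqref{eq:schedule} satisfies
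\[
\gamma_t\le\frac1{8L},\qquad\Gamma_0\ge\frac{T}{64L},\qquad\rho_t\le\frac{3\ln T}{T},\qquad\Phi\le e.
\]
\end{lemma}

\begin{theorem}[One schedule for all noise levels]\label{thm:main}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold, let $T\ge32$, and run \eqref{SGD} with the schedule \eqref{eq:schedule}. Then
\[
\E\|\nabla f(x_T)\|^2\le\varepsilon_T^2,\qquad\text{where}\quad
\varepsilon_T\coloneqq C\Big(\frac{\sigma_*}{\sqrt T}+\frac{LD}{T}\Big)\ln T .
\]
If $\sigma_*=0$, then in addition $\E[f(x_T)-\inf f]\le174\,LD^2/T$.
\end{theorem}

\begin{corollary}[Complexity]\label{cor:complexity}
In the setting of Theorem~\ref{thm:main}, and for any $\varepsilon>0$, we have $\E\|\nabla f(x_T)\|^2\le\varepsilon^2$ as soon as
\[
T\ge C'\left(\frac{LD}{\varepsilon}\ln\Big(e+\frac{LD}{\varepsilon}\Big)+\frac{\sigma_*^2}{\varepsilon^2}\ln^2\Big(e+\frac{\sigma_*}{\varepsilon}\Big)\right).
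\]
\end{corollary}

The matching lower bound allows steps of any length, and the schedule may depend on $L$, $T$, $D$ and $\sigma$.

\begin{theorem}[No schedule does better]\label{thm:lower}
Let $T\ge32$, $D>0$ and $\sigma\ge0$. Let $\gamma$ be any schedule, and let $\rho_{(1)}\ge\dots\ge\rho_{(T)}$ be its ratios in decreasing order. Then
\begin{equation}\label{eq:lower}
W(\gamma;D,\sigma)\ge\frac{D^2}{4\Gamma_0^2}+\max\Big\{\sigma^2,\frac{LD^2}{4\Gamma_0}\Big\}\cdot\max_{1\le k\le T}k\rho_{(k)}^2 .
\end{equation}
Moreover:
\begin{enumerate}
\item If $\sigma\le LDT^{1/4}$, then
$\displaystyle W(\gamma;D,\sigma)\ge c\Big(\frac{\sigma^2}{T}+\frac{L^2D^2}{T^2}\Big)\ln^2T$.
\item If $\gamma$ is constant, then
$\displaystyle W(\gamma;D,\sigma)\ge\max\Big\{\frac{L^2D^2}{32\,T},\ \frac{\min\{L^2D^2,\sigma^2\}}{16\,T^{2/3}}\Big\}$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:lower} determine $\inf_\gamma W(\gamma;D,\sigma)$ up to a numerical factor for all $\sigma\le LDT^{1/4}$, and one schedule attains it on this whole range.
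Some restriction on $\sigma$ is needed, because not moving at all gives $W\le L^2D^2$.

We now return to function values. The relevant geometric quantity is
\[
\omega(\varepsilon)\coloneqq\sup\{\dist(x,S):\|\nabla f(x)\|\le\varepsilon\}\in[0,+\infty].
\]

\begin{corollary}[Function values]\label{cor:values}
In the setting of Theorem~\ref{thm:main}, let $\delta\in(0,1)$ and $\varepsilon=\varepsilon_T/\sqrt\delta$.
With probability at least $1-\delta$, we have $\dist(x_T,S)\le\omega(\varepsilon)$ and the following two statements hold, for any $\eta,R,\mu>0$ and $p\ge2$.
\begin{enumerate}
\item If the set $\{f\le\inf f+\eta\}$ lies within distance $R$ of $S$, and $\varepsilon<\eta/R$, then $f(x_T)-\inf f\le R\varepsilon$.
\item If $f(x)-\inf f\ge\mu\dist(x,S)^p$ whenever $\dist(x,S)\le R$, and $\varepsilon<\mu R^{p-1}$, then $f(x_T)-\inf f\le(\varepsilon^p/\mu)^{1/(p-1)}$.
\end{enumerate}
Furthermore, if $f(x)-\inf f\ge\mu(\dist(x,S)-R)_+^2$ for all $x$, with $\mu>0$ and $R\ge0$, then
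\[
\E[f(x_T)-\inf f]\le2R\varepsilon_T+\varepsilon_T^2/\mu .
\]
\end{corollary}

The geometric condition in item 1 holds whenever the sublevel sets of $f$ are bounded, for instance in finite dimension when $S$ is bounded.
On each such problem, the same schedule gives $O(1/T)$ under interpolation and $O(\ln T/\sqrt T)$ in probability otherwise.
These are the two rates that \citet{garrigos2025} ask for.
The next result shows that they cannot hold together with constants depending only on $L$, $D$ and $\sigma_*$.

\begin{proposition}[No uniform adaptivity in function values]\label{prop:impossible}
Let $A\ge1$, $D>0$ and $T\ge12A$.
Suppose that a schedule guarantees $f(x_T)-\inf f\le ALD^2/T$ whenever all the $f_i$ equal one convex $L$-smooth function on $\R$ with a minimizer at distance $D$ from $x_0$.
Then, for every $\sigma>0$, there is a problem on $\R$ satisfying Assumptions \ref{ass:1} and \ref{ass:2}, with $x_0=x_*$ and $\sigma_*\le\sigma$, on which
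\[
\mathbb P\Big(f(x_T)-\inf f\ge\frac{\sigma^2}{64AL}\Big)\ge\frac12 .
\]
\end{proposition}

The bound on $\dist(x_T,S)$ in Corollary~\ref{cor:values} is nearly optimal problem by problem.
This is meant in the local minimax sense of \citet{zhu2016}, who gave an adaptive method for such a benchmark in dimension one, and whose two-point argument we adapt.

\begin{proposition}[Lower bound for each problem]\label{prop:local}
Fix a problem satisfying Assumptions \ref{ass:1} and \ref{ass:2} with $\sigma_*>0$.
Let $\varepsilon=\sigma_*/\sqrt T$, assume that $L\varepsilon\,\omega(\varepsilon)\le\sigma_*^2$, and let $r<\omega(\varepsilon)$.
There is a second problem, with convex $2L$-smooth losses and variance at most $10\sigma_*^2$ at its solution, that has the following property.
On at least one of the two problems, any estimator built from $T$ independently sampled losses is at distance at least $r/2$ from the solution set with probability at least $3/8$.
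\end{proposition}

If $\omega$ is finite at some positive value, the assumption holds for all large $T$.
The accuracy $\omega(O(\sigma_*\ln T/\sqrt T))$ of SGD then differs from the lower bound $\frac12\omega(\sigma_*/\sqrt T)$ only by a factor $2$ outside $\omega$ and a factor $O(\ln T)$ inside.

Finally, the same schedule still works when there is no minimizer or when the variance is infinite.

\begin{corollary}[Without Assumption \ref{ass:2}]\label{cor:beyond}
Suppose that Assumption \ref{ass:1} holds, let $T\ge32$, and run \eqref{SGD} with the schedule \eqref{eq:schedule}.
\begin{enumerate}
\item For every $v\in\mathcal H$ such that $\sigma_v^2\coloneqq\E\|\nabla f_i(v)-\nabla f(v)\|^2$ is finite,
\[
\E\|\nabla f(x_T)\|^2\le C'\Big(\|\nabla f(v)\|^2+\frac{\sigma_v^2}{T}+\frac{L^2\|x_0-v\|^2}{T^2}\Big)\ln^2T .
\]
\item If $x_*$ minimizes $f$ and $\E\|\nabla f_i(x_*)\|^p\le\sigma^p$ for some $p\in(1,2]$ and $\sigma>0$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
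\[
\|\nabla f(x_T)\|\le C'\Big(\frac{\sigma}{\delta^{1/p}\,T^{1-1/p}}+\frac{L\|x_0-x_*\|}{\sqrt\delta\,T}\Big)\ln T .
\]
\end{enumerate}
\end{corollary}

\begin{remark}[About other algorithms]
For $\sigma\le LD\sqrt T$, any method that sees $T$ sampled losses has worst-case mean squared gradient $\Omega(\sigma^2/T+L^2D^2/T^2)$.
So no method improves on Theorem~\ref{thm:main} by more than the factor $\ln^2T$.
To see this, let $x_0=0$ and let $B$ be a Bernoulli variable of mean $q=\frac1{2T}$.
Consider on $\R$ the two problems with losses $\frac L2B(x\pm D)^2$, or the two problems with losses $\frac L2x^2\pm B\sigma x/\sqrt q$.
Within each pair, all $T$ samples coincide with probability at least $1/2$.
Yet the derivatives of the two objectives differ everywhere, by $2qLD$ for the first pair and by $2\sigma\sqrt q$ for the second.
\end{remark}

\begin{remark}[About the bounded variance model]
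The proofs of Theorems \ref{thm:generic} and \ref{thm:main} use only the convexity and smoothness of $f$, the unbiasedness of the stochastic gradients, and inequality \eqref{eq:transfer} below.
They therefore apply to any unbiased oracle with variance at most $\sigma^2$, with $\sigma$ in place of $\sigma_*$, even if the sampled losses are not convex.
In that model, the bound of \citet{foster2019} has the noise term $\sigma^2\varepsilon^{-2}\ln^3(\sigma/\varepsilon)$, with one more logarithm than Corollary~\ref{cor:complexity}.
Their method is accelerated, so its dependence on $LD/\varepsilon$ is better than ours.
\end{remark}

\section{Proofs of the main results}

We use two standard facts.
The first is the variance transfer inequality \citep[Lemma 4.20]{handbook}: under Assumptions \ref{ass:1} and \ref{ass:2},
\begin{equation}\label{eq:transfer}
\E\|\nabla f_i(x)\|^2\le4L(f(x)-\inf f)+2\sigma_*^2\qquad\text{for all }x\in\mathcal H .
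\end{equation}
By induction, it shows that all iterates are square integrable.
The second is the inequality
\begin{equation}\label{eq:interp}
f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle+\frac1{2L}\|\nabla f(z)-\nabla f(y)\|^2,
\end{equation}
valid for every convex $L$-smooth function.
It implies that a gradient step with step-size in $[0,1/L]$ is a nonexpansive map and does not increase $\|\nabla f\|$.

We write $m_t\coloneqq\E\|\nabla f_{i_t}(x_t)\|^2$.
Lemmas \ref{lem:smoothing} and \ref{lem:chain} bound the last gradient by a weighted sum of the $m_t$, and Lemma~\ref{lem:noise} bounds that sum.

\subsection{Lemma: The regularizing effect of gradient descent}

\begin{lemma}\label{lem:smoothing}
Let $f$ be convex and $L$-smooth, and let $y_{k+1}=y_k-\gamma_k\nabla f(y_k)$ with $0\le\gamma_k\le1/L$.
If $\tau=\sum_{k<n}\gamma_k>0$, then for every $v\in\mathcal H$,
\[
\|\nabla f(y_n)\|^2\le\|\nabla f(v)\|^2+\frac{\|y_0-v\|^2}{\tau^2}.
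\]
\end{lemma}

The lemma will be applied about $\ln T$ times in a row, so it matters that the coefficient of $\|\nabla f(v)\|^2$ is exactly one.

\begin{proof}
Set $u=\nabla f(v)$, $g_k=\nabla f(y_k)$, $s_k=\sum_{j<k}\gamma_j$, and
\[
B_k=f(y_k)-f(v)-\langle u,y_k-v\rangle\ge0,\qquad w_k=y_k-v+s_ku,\qquad E_k=\|w_k\|^2+2s_kB_k .
\]
By \eqref{eq:interp} with $(y,z)=(y_k,v)$, we have $\langle g_k-u,y_k-v\rangle\ge B_k+\frac1{2L}\|g_k-u\|^2$.
Since $w_{k+1}=w_k-\gamma_k(g_k-u)$ and $\gamma_k\le1/L$, this gives
\[
\|w_{k+1}\|^2-\|w_k\|^2\le-2\gamma_kB_k-2\gamma_ks_k\langle g_k,u\rangle+2\gamma_ks_k\|u\|^2 .
\]
By \eqref{eq:interp} with $(y,z)=(y_{k+1},y_k)$,
\[
f(y_k)-f(y_{k+1})\ge\gamma_k\langle g_{k+1},g_k\rangle+\frac{\gamma_k}{2}\|g_{k+1}-g_k\|^2=\frac{\gamma_k}2\big(\|g_k\|^2+\|g_{k+1}\|^2\big).
\]
As $B_{k+1}-B_k=f(y_{k+1})-f(y_k)+\gamma_k\langle g_k,u\rangle$, it follows that
\[
2s_{k+1}B_{k+1}-2s_kB_k\le2\gamma_kB_k-\gamma_ks_{k+1}\big(\|g_k\|^2+\|g_{k+1}\|^2\big)+2\gamma_ks_{k+1}\langle g_k,u\rangle .
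\]
Add the bounds on the two parts of $E_{k+1}-E_k$.
The inner products combine into $2\gamma_k^2\langle g_k,u\rangle$, which is at most $\gamma_k^2(\|g_k\|^2+\|u\|^2)$. Hence
\begin{align*}
E_{k+1}-E_k&\le-\gamma_ks_k\|g_k\|^2-\gamma_ks_{k+1}\|g_{k+1}\|^2+(s_{k+1}^2-s_k^2)\|u\|^2\\
&\le(s_{k+1}^2-s_k^2)\big(\|u\|^2-\|g_n\|^2\big),
\end{align*}
because $\|g_k\|$ is nonincreasing and $\gamma_k(s_k+s_{k+1})=s_{k+1}^2-s_k^2$.
Summing over $k<n$ gives $0\le E_n\le\|y_0-v\|^2+\tau^2(\|u\|^2-\|g_n\|^2)$.
\end{proof}

\subsection{Lemma: From accumulated noise to the last gradient}

\begin{lemma}\label{lem:chain}
Under the hypotheses of Theorem~\ref{thm:generic},
\[
\E\|\nabla f(x_T)\|^2\le\frac{8D^2}{\Gamma_0^2}+42\sum_{t<T}\rho_t^2m_t .
\]
\end{lemma}

\begin{proof}
\emph{Noiseless restarts.}
Fix $s\le T$, and define $y_s=x_s$ and $y_{t+1}=y_t-\gamma_t\nabla f(y_t)$ for $t\ge s$.
The noise $\nabla f_{i_t}(x_t)-\nabla f(x_t)$ has zero mean given $i_0,\dots,i_{t-1}$, and its second moment is at most $m_t$.
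Since gradient steps are nonexpansive, $\E\|x_{t+1}-y_{t+1}\|^2\le\E\|x_t-y_t\|^2+\gamma_t^2m_t$.
Using $\gamma_t=\rho_t\Gamma_{t+1}\le\rho_t\Gamma_s$, we obtain for $s\le s'\le T$
\begin{equation}\label{eq:shadow}
\E\|x_{s'}-y_{s'}\|^2\le\Gamma_s^2\sum_{s\le t<s'}\rho_t^2m_t .
\end{equation}
If $\Gamma_0<2/L$, take $s=0$. Then $\|\nabla f(y_T)\|\le\|\nabla f(x_0)\|\le LD\le2D/\Gamma_0$, and the claim follows from \eqref{eq:shadow} and
\begin{equation}\label{eq:last}
\|\nabla f(x_T)\|^2\le2\|\nabla f(y_T)\|^2+2L^2\|x_T-y_T\|^2 .
\end{equation}

\emph{Dyadic blocks.}
Now suppose that $K\coloneqq\lfloor\log_2(L\Gamma_0)\rfloor\ge1$, and set $\Lambda_k=2^{-k}\Gamma_0$.
Define $t_k=\min\{t:\Gamma_t\le\Lambda_k\}$ for $0\le k<K$, and $t_K=T$.
Then $t_0=0$, and $\Gamma_{t_k}\le\Lambda_k$ for all $k\le K$.
For $k<K$ we have $\Lambda_k\ge2/L$, so $\Gamma_{t_k}\ge\Lambda_k-\frac1{8L}\ge\frac{15}{16}\Lambda_k$.
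The total step length $\tau_k=\Gamma_{t_k}-\Gamma_{t_{k+1}}$ of the block $t_k\le t<t_{k+1}$ thus satisfies
\[
\tau_0\ge\tfrac12\Gamma_0\qquad\text{and}\qquad\tau_k\ge\tfrac7{16}\Lambda_k=\tfrac7{32}\Lambda_{k-1}\quad(1\le k<K).
\]

\emph{Linking the blocks.}
Let $v_0=x_*$, and let $v_{k+1}$ be the position at time $t_{k+1}$ of the noiseless trajectory restarted from $x_{t_k}$.
Put $P_k=\sum_{t_k\le t<t_{k+1}}\rho_t^2m_t$.
Lemma~\ref{lem:smoothing} with $v=v_k$, and \eqref{eq:shadow}, give for $0\le k<K$
\[
\|\nabla f(v_{k+1})\|^2\le\|\nabla f(v_k)\|^2+\frac{\|x_{t_k}-v_k\|^2}{\tau_k^2},
\qquad
\E\|x_{t_{k+1}}-v_{k+1}\|^2\le\Lambda_k^2P_k .
\]
Since $\nabla f(v_0)=0$ and $(32/7)^2<21$, summing yields
\[
\E\|\nabla f(v_K)\|^2\le\frac{4D^2}{\Gamma_0^2}+21\sum_{k\le K-2}P_k .
\]
Finally, $L\Lambda_{K-1}<4$ gives $L^2\,\E\|x_T-v_K\|^2\le16P_{K-1}$. We conclude by \eqref{eq:last} with $y_T=v_K$.
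\end{proof}

\subsection{Lemma: Bounding the accumulated noise}

\begin{lemma}\label{lem:noise}
Under the hypotheses of Theorem~\ref{thm:generic}, and with $V\coloneqq\sigma_*^2+LD^2/\Gamma_0$,
\[
\sum_{t<T}\rho_tm_t\le2\Phi V\Big(5+\sum_{t<T}\rho_t\Big)
\qquad\text{and}\qquad
\E[f(x_T)-\inf f]\le\frac{\Phi V-\sigma_*^2}{L}.
\]
\end{lemma}

\begin{proof}
We may assume that $\inf f=0$.
Let $p_t$ be the minimizer of $z\mapsto f(z)+\frac1{2\Gamma_t}\|x_t-z\|^2$, and define
\[
M_t=\E\Big[f(p_t)+\frac{\|x_t-p_t\|^2}{2\Gamma_t}\Big],\qquad
N_t=M_t+\frac{\sigma_*^2}{2L},\qquad
\Delta_t=\E f(x_t)-M_t .
\]
Comparing $p_t$ with $x_t$ shows that $\Delta_t\ge0$, and comparing $p_0$ with $x_*$ shows that $N_0\le\frac V{2L}$.
In this notation, \eqref{eq:transfer} gives
\begin{equation}\label{eq:m}
m_t\le4L(\Delta_t+N_t).
\end{equation}

Fix $t<T$, and put $\kappa=\sqrt{1+\rho_t}-1$ and $z=(p_t+\kappa x_t)/(1+\kappa)$.
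The point $z$ is a function of $x_t$, so unbiasedness and convexity give
\[
\E\|x_{t+1}-z\|^2\le\E\|x_t-z\|^2+2\gamma_t\E[f(z)-f(x_t)]+\gamma_t^2m_t .
\]
Our choice of $\kappa$ ensures that $\|x_t-z\|^2/\Gamma_{t+1}=\|x_t-p_t\|^2/\Gamma_t$.
Comparing $p_{t+1}$ with $z$, we get
\[
M_{t+1}\le\E\Big[(1+\rho_t)f(z)-\rho_tf(x_t)+\frac{\|x_t-p_t\|^2}{2\Gamma_t}\Big]+\frac{\gamma_t\rho_t}2m_t .
\]
By convexity and $1+\rho_t=(1+\kappa)^2$, we have $(1+\rho_t)f(z)-\rho_tf(x_t)\le(1+\kappa)f(p_t)-\kappa f(x_t)$.
Since $\E f(p_t)\le M_t$, this and \eqref{eq:m} lead to
\[
M_{t+1}\le M_t-\kappa\Delta_t+2L\gamma_t\rho_t(\Delta_t+N_t).
\]
Now $\rho_t\le L\gamma_t\le\frac18$, so $\kappa=\rho_t/(1+\sqrt{1+\rho_t})\ge\frac9{20}\rho_t$ and $2L\gamma_t\rho_t\le\frac14\rho_t$. Therefore
\[
N_{t+1}+\tfrac15\rho_t\Delta_t\le(1+2L\gamma_t\rho_t)N_t .
\]
By induction, for every $t\le T$,
\[
N_t+\frac15\sum_{s<t}\rho_s\Delta_s\le N_0\prod_{s<t}(1+2L\gamma_s\rho_s)\le\frac{\Phi V}{2L}.
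\]
Together with \eqref{eq:m}, this proves the first claim.
For the second, smoothness, Young's inequality and $\|\nabla f\|^2\le2Lf$ give
\[
f(x_T)\le f(p_T)+\frac{\|\nabla f(p_T)\|^2}{2L}+L\|x_T-p_T\|^2\le2f(p_T)+L\|x_T-p_T\|^2 .
\]
Because $\Gamma_T=1/L$, we obtain $\E f(x_T)\le2M_T=2N_T-\sigma_*^2/L$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:generic} and \ref{thm:main} and Corollary \ref{cor:complexity}: Upper bounds}

Theorem~\ref{thm:generic} follows from Lemmas \ref{lem:chain} and \ref{lem:noise}, since $\sum_t\rho_t^2m_t\le(\max_t\rho_t)\sum_t\rho_tm_t$.
Inserting the estimates of Lemma~\ref{lem:schedule} into \eqref{eq:generic-grad} gives
\[
\E\|\nabla f(x_T)\|^2\le\frac{2^{15}L^2D^2}{T^2}+84e\Big(\sigma_*^2+\frac{64L^2D^2}{T}\Big)\frac{3\ln T\,(5+3\ln T)}{T}.
\]
When $\sigma_*=0$, inequality \eqref{eq:generic-value} gives $\E[f(x_T)-\inf f]\le64eLD^2/T$, and $64e<174$. This proves Theorem~\ref{thm:main}.

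For $a,y>0$ we have $y\ln a\le a/2+y\ln(2y)$, so $a\ge2y\ln(2y)$ implies $(\ln a)/a\le1/y$.
Apply this with $(a,y)=(T,2CLD/\varepsilon)$ if $D>0$, and with $(a,y)=(\sqrt T,4C\sigma_*/\varepsilon)$ if $\sigma_*>0$.
For $C'$ large enough, each of the two terms of $\varepsilon_T$ is then at most $\varepsilon/2$, which proves Corollary~\ref{cor:complexity}. \qed

\subsection{Proof of Theorem \ref{thm:lower}: Lower bounds for all schedules}

For a convex function $\varphi\colon\R^n\to\R$, consider its Moreau envelope
\[
\mathcal M\varphi(x)=\min_z\Big\{\varphi(z)+\frac L2\|x-z\|^2\Big\}.
\]
It is convex and $L$-smooth, with gradient $L(x-z)$ where $z$ is the minimizer.
The envelope of $a|\cdot|$ is the Huber function $\hub_a$, equal to $Ly^2/2$ for $|y|\le a/L$ and to $a|y|-a^2/(2L)$ elsewhere.

\emph{Two problems.}
Fix $a,\nu\ge0$ and $d>T$, and put $b=D/(2\Gamma_0)$.
We work in $\R^{1+d}$, with coordinates $x[0],\dots,x[d]$ and basis $e_0,\dots,e_d$, and we start from $x_0=De_0$.
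The sample $i=(j,s)$ is uniform in $\{1,\dots,d\}\times\{-1,1\}$, and
\[
\varphi_{j,s}(x)=b\,|x[0]|+a\sum_{l\notin\{0,j\}}|x[l]|+s\nu\,x[j].
\]
\begin{itemize}
\item In the \emph{noisy problem}, $\nu=\sigma$ and $f_{j,s}=\mathcal M\varphi_{j,s}$. Then $\nabla f_{j,s}(0)=s\nu e_j$, so $0$ minimizes $f$ and $\sigma_*=\sigma$.
\item In the \emph{interpolating problem}, $\nu^2=LD^2/(4\Gamma_0)$ and $f_{j,s}=\mathcal M(\max\{\varphi_{j,s},0\})$. Every loss is nonnegative and vanishes at $0$, so $0$ minimizes $f$ and $\sigma_*=0$.
\end{itemize}
Let $g(x)=(b,\hub_a'(x[1]),\dots,\hub_a'(x[d]))$. We claim that, in both problems,
\begin{equation}\label{eq:claim}
\nabla f_{j,s}(x)=g(x)+s\nu e_j\qquad\text{whenever }x[j]=0\text{ and }x[0]\ge\frac D2+\frac bL .
\end{equation}
In the noisy problem this holds because $\varphi_{j,s}$ is separable.
In the interpolating problem, let $z$ be the minimizer in the definition of $\mathcal M\varphi_{j,s}(x)$.
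It satisfies $z[0]\ge D/2$ and $z[j]=-s\nu/L$, so that $\varphi_{j,s}(z)\ge bD/2-\nu^2/L=0$.
Hence $z$ remains the minimizer when $\varphi_{j,s}$ is replaced by its positive part, and \eqref{eq:claim} follows.

\emph{The trajectory.}
Consider the event that the sampled coordinates $j_0,\dots,j_{T-1}$ are distinct. Its probability tends to $1$ as $d\to\infty$.
On this event, induction with \eqref{eq:claim} shows that $x_t[0]=D/2+b\Gamma_t$ for all $t\le T$, and that each other coordinate stays at zero until it is sampled.
Thus $|x_{t+1}[j_t]|=\gamma_t\nu$, and afterwards this coordinate follows gradient descent on $\hub_a$.
If $\nu\rho_t\ge a$, then $|x_{t+1}[j_t]|\ge a\Gamma_{t+1}$.
A second induction then gives $|x_n[j_t]|\ge a\Gamma_n\ge a/L$ for $t<n\le T$, so $|\hub_a'(x_T[j_t])|=a$.

Choose $a=\nu\rho_{(k)}$. At least $k$ times $t$ satisfy $\nu\rho_t\ge a$, so $\|g(x_T)\|^2\ge b^2+k\nu^2\rho_{(k)}^2$.
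Formula \eqref{eq:claim} applies at $x_T$ to the $d-T$ coordinates $j$ that were never sampled.
For the others, $\|\nabla f_{j,s}(x_T)\|\le\nu+L\|x_T\|$, and this bound does not depend on $d$.
Averaging over $(j,s)$ gives $\|\nabla f(x_T)-g(x_T)\|=O(1/d)$.
Letting $d\to\infty$ in each of the two problems proves \eqref{eq:lower}.

\emph{Proof of item 1.}
Write $W=W(\gamma;D,\sigma)$, $G=L\Gamma_0$ and $w=\max_kk\rho_{(k)}^2$. Since $G=\prod_t(1+\rho_t)$,
\[
\ln G\le\sum_{k=1}^T\rho_{(k)}\le\sum_{k=1}^T\sqrt{w/k}\le2\sqrt{wT}.
\]
If $G<T^{1/8}$, then \eqref{eq:lower} gives $W\ge L^2D^2/(4T^{1/4})$.
This suffices, because $\sigma^2/T+L^2D^2/T^2\le2L^2D^2/\sqrt T$.

If $G\ge T^{1/8}$, then $w\ge\ln^2T/(256T)$, and \eqref{eq:lower} gives
\[
W\ge\max\Big\{\sigma^2,\frac{L^2D^2}{4G}\Big\}\frac{\ln^2T}{256\,T}.
\]
This provides the term in $\sigma^2$, and it provides the term in $L^2D^2$ when $G\le6T$.
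When $G>6T$, we have $L\sum_t\gamma_t\ge5T$, and Lemma~\ref{lem:long} in the appendix gives $W\ge L^2D^2T^{-8/5}/32\ge cL^2D^2\ln^2T/T^2$.

\emph{Proof of item 2.}
Let $h$ be the common value of $L\gamma_t$. If $hT<1$, then $G<2$ and $W\ge L^2D^2/16$, which suffices.
Otherwise $G\le2hT$, and $k=\lceil1/h\rceil\le T$ satisfies $\rho_{(k)}=h/(1+(k-1)h)\ge h/2$. Hence $w\ge h/4$, and
\[
W\ge\frac{L^2D^2}{16h^2T^2}+\max\Big\{\frac{\sigma^2h}{4},\frac{L^2D^2}{32T}\Big\}.
\]
We conclude by treating $h\le T^{-2/3}$ and $h>T^{-2/3}$ separately. \qed

\subsection{Proof of Corollary \ref{cor:values} and Propositions \ref{prop:impossible} and \ref{prop:local}: Function values and distances}

\begin{proof}[Proof of Corollary \ref{cor:values}]
By Markov's inequality, $\|\nabla f(x_T)\|\le\varepsilon$ with probability at least $1-\delta$.
On this event $\dist(x_T,S)\le\omega(\varepsilon)$, and convexity gives $f(x_T)-\inf f\le\varepsilon\,\omega(\varepsilon)$.
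It remains to bound $\omega$.

Let $x\notin S$ and $0<r\le\dist(x,S)$.
Let $x^r$ be the point at distance $r$ from $S$ on the segment joining $x$ to its projection onto $S$. By convexity,
\[
\|\nabla f(x)\|\ge\frac{f(x)-\inf f}{\dist(x,S)}\ge\frac{f(x^r)-\inf f}{r}.
\]
In item 1, letting $r\downarrow R$ shows that $\|\nabla f(x)\|\ge\eta/R$ whenever $\dist(x,S)>R$. So $\omega(\varepsilon)\le R$.
In item 2, the choice $r=\min\{\dist(x,S),R\}$ gives $\|\nabla f(x)\|\ge\mu r^{p-1}$. So $\omega(\varepsilon)\le(\varepsilon/\mu)^{1/(p-1)}$.

For the last claim, write $F=f(x_T)-\inf f$ and $g=\|\nabla f(x_T)\|$. Then
\[
F\le g\dist(x_T,S)\le gR+g\sqrt{F/\mu}\le gR+\frac F2+\frac{g^2}{2\mu}.
\]
Thus $F\le2Rg+g^2/\mu$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:impossible}]
Run the schedule on $\hub_b$, with $b=D/(2\Gamma_0)$ and $x_0=D$.
Then $x_T=D/2+b/L$, so $\hub_b(x_T)\ge D^2/(4\Gamma_0)$.
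The hypothesis therefore forces $\Gamma_0\ge T/(4AL)\ge3/L$.

Now let $q=\frac1{2T}$, $a=\sigma/\sqrt{8T}$ and $x_0=0$.
Consider the losses $\hub_a(x)+2a(B/q-1)x$, where $B$ is Bernoulli with mean $q$.
Their mean is $\hub_a$, and $\sigma_*^2\le4a^2/q=\sigma^2$.
With probability at least $1/2$, all $T$ samples have $B=0$.
In that case $x_{t+1}\ge x_t+a\gamma_t$ for all $t$, and
\[
\hub_a(x_T)\ge a^2\Big(\Gamma_0-\frac{3}{2L}\Big)\ge\frac{a^2\Gamma_0}2\ge\frac{\sigma^2}{64AL}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Choose $v$ such that $\dist(v,S)\ge r$ and such that $u=\nabla f(v)$ has norm at most $\varepsilon$.
Let $B$ be Bernoulli with mean $q=\frac1{4T}$, independent of $i$. The second problem has the losses
\[
f_i(x)+B\Big(\frac L2\|x-v\|^2-\frac{\langle u,x\rangle}{q}\Big).
\]
Their mean is strongly convex with minimizer $v$.
By \eqref{eq:transfer} and $f(v)-\inf f\le\varepsilon\,\omega(\varepsilon)$, the variance of their gradients at $v$ is at most
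$2\sigma_*^2+4L\varepsilon\,\omega(\varepsilon)+\varepsilon^2/q\le10\sigma_*^2$.
With probability at least $3/4$, all $T$ samples have $B=0$, and the estimator returns the same point on both problems.
That point is at distance at least $r/2$ from $S$ or from $v$.
The two failure probabilities therefore add up to at least $3/4$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:beyond}: No minimizer, or infinite variance}

For item 1, let $u=\nabla f(v)$, and let $B$ be Bernoulli with mean $q=\frac1{2T}$, independent of $i$.
The losses $f_i-\frac Bq\langle u,\cdot\rangle$ have mean $f-\langle u,\cdot\rangle$.
This mean is minimized at $v$, where the variance is at most $\sigma_v^2+2T\|u\|^2$.
The event that all $T$ samples have $B=0$ is independent of the indices $i_t$ and has probability at least $1/2$.
On this event, SGD on the new losses coincides with SGD on the $f_i$.
Theorem~\ref{thm:main}, applied to the new losses, thus gives
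\[
\E\|\nabla f(x_T)-u\|^2\le4C^2\Big(2\|u\|^2+\frac{\sigma_v^2}T+\frac{L^2\|x_0-v\|^2}{T^2}\Big)\ln^2T,
\]
and item 1 follows.

For item 2, set $\zeta_i=\nabla f_i(x_*)$, $\theta=\sigma(2T/\delta)^{1/p}$ and $\hat f_i=f_i-\mathbf 1_{\{\|\zeta_i\|>\theta\}}\langle\zeta_i,\cdot\rangle$.
Let $\hat f$ be the mean of these losses, and let $\hat x_t$ be their SGD iterates with the same indices.
Then $\hat x_T=x_T$ outside an event of probability at most $T\sigma^p/\theta^p=\delta/2$.
The difference $\nabla\hat f-\nabla f$ is constant and equal to $\nabla\hat f(x_*)$. Moreover,
\[
\|\nabla\hat f(x_*)\|\le\sigma^p\theta^{1-p}=\frac{\delta\theta}{2T},\qquad
\E\|\nabla\hat f_i(x_*)\|^2\le\sigma^p\theta^{2-p}=\frac{\delta\theta^2}{2T}.
\]
Item 1 with $v=x_*$ gives $\E\|\nabla\hat f(\hat x_T)\|^2\le C'(\delta\theta^2+L^2\|x_0-x_*\|^2)\ln^2T/T^2$.
Markov's inequality at level $\delta/2$ completes the proof, with a larger constant. \qed

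\section{Conclusion}

On convex and smooth problems, a schedule that depends only on $L$ and $T$ makes the last gradient of SGD nearly as small as any method can in the worst case.
For $\sigma_*\le LDT^{1/4}$, it is within a constant factor of the best schedule tuned to $\sigma_*$ and $D$.
In function values, it adapts to interpolation on each problem with bounded sublevel sets, although no schedule can do so uniformly in the size of these sets.

Several questions remain.
Our schedule needs the horizon and an upper bound on $L$.
Our probability estimates come from Markov's inequality, and we have not studied what light tails would add.
Finally, the instances behind \eqref{eq:lower} have a dimension that grows with $T$, and we do not know whether the factor $\ln^2T$ is needed in fixed dimension.

\appendix

\section{Appendix: Estimates on step-sizes}

\begin{proof}[Proof of Lemma \ref{lem:schedule}]
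Let $\ell=\ln T$, $\lambda=2\ell/T$ and $\psi(y)=\ln(1+e^y)$.
For $0\le t\le T$, put $h_t=\psi(\ell-\lambda t)/(16\ell)$ and $G_t=L\Gamma_t$.
Then $h_t=L\gamma_t$ for $t<T$, and $G_t=1+\sum_{s=t}^{T-1}h_s$.

The sequence $(h_t)$ decreases, and $h_0=\ln(1+T)/(16\ell)\le\frac18$.
Since $\psi(y)\ge y_+$,
\[
G_0\ge\frac1{16}\int_0^T\Big(1-\frac{2t}T\Big)_+\,dt=\frac T{64}.
\]

The function $\psi$ is convex and satisfies $\psi'\le\min\{\psi,1\}$. Hence
\[
h_s-h_{s+1}\le\min\Big\{\lambda h_s,\frac1{8T}\Big\}
\qquad\text{and}\qquad
h_s^2-h_{s+1}^2\le\frac{h_s}{4T}.
\]
Also $h_T\le1/(16\ell T)$, so that $h_T\le\lambda$ and $h_T^2\le\frac1{4T}$.
Summing over $t\le s<T$ gives
\[
h_t\le\lambda G_t\qquad\text{and}\qquad h_t^2\le\frac{G_t}{4T}.
\]
Since $G_t\le\frac98G_{t+1}$, the first inequality yields $\rho_t=h_t/G_{t+1}\le\frac98\lambda\le3\ell/T$.
The second, together with $h_t/\sqrt{G_t}\le2(\sqrt{G_t}-\sqrt{G_{t+1}})$, yields
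\[
L\sum_{t<T}\gamma_t\rho_t\le\frac98\sum_{t<T}\frac{h_t^2}{G_t}\le\frac{9}{16\sqrt T}\sum_{t<T}\frac{h_t}{\sqrt{G_t}}\le\frac98\sqrt{\frac{G_0}T}\le\frac12 .
\]
The last step uses $G_0\le1+T/8\le5T/32$. Thus $\Phi\le e$.
\end{proof}

\begin{lemma}[Long steps do not help]\label{lem:long}
If $T\ge32$ and a schedule satisfies $L\sum_{t<T}\gamma_t\ge5T$, then $W(\gamma;D,0)\ge L^2D^2T^{-8/5}/32$.
\end{lemma}

\begin{proof}
Let $h_t=L\gamma_t$ and $H=T^{2/5}\ge4$.
On $\R$, start from $x_0=D$, and let the loss be $\frac L2x^2$ with probability $q$ and $0$ otherwise.
Interpolation holds, and
\begin{equation}\label{eq:product}
\E|f'(x_T)|^2=q^2L^2D^2\prod_{t<T}\big(1+qh_t(h_t-2)\big).
\end{equation}

Suppose first that $\sum_{t:\,h_t\le H}h_t\ge4T$, and take $q=H^{-2}\le\frac1{16}$.
For $0\le h\le2$ we have $\ln(1+qh(h-2))\ge\ln(1-q)\ge-2q$.
For $2\le h\le H$ we have $qh(h-2)\in[0,1]$, so $\ln(1+qh(h-2))\ge\frac12qh(h-2)\ge q(h-2)$.
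In both ranges the logarithm is at least $q(h-4)$, and for $h>H$ it is positive.
The product in \eqref{eq:product} is therefore at least $1$, which gives the bound $L^2D^2T^{-8/5}$.

Otherwise $\sum_{t:\,h_t>H}h_t\ge T$, and we take $q=\frac1{2T}$.
The factors with $h_t\le H$ have a product of at least $(1-q)^T\ge\frac12$.
The others satisfy $h_t-2\ge H/2$, so their product is at least $1+qHT/2\ge H/4$.
Then \eqref{eq:product} is at least $L^2D^2H/(32T^2)$, as claimed.
\end{proof}

\end{document}
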